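\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{inftheorem}{Informal Theorem}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\TG}{\mathcal{TG}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\paragr}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of Optimal Learning for Mallows Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
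\maketitle

\begin{abstract}
The Mallows Block model is a distribution over rankings of $m$ items, given by a
central ranking and $d$ spread parameters. The main theorem of \citet{BFSZ19} says
that, up to a logarithmic factor, $d/\eps^2+\log m$ samples are necessary and
sufficient to learn it within total variation distance $\eps$.

We give a short, self-contained proof. It removes the logarithmic factor, gives the
lower bound for every block structure, and yields parameter estimation, even from one
sample, as a corollary.

The theorem needs a correction. When the central ranking is unknown, the spread
parameters must be bounded away from $1$. The original proof uses this hypothesis, and
we show that the statement is false without it. The original estimator of the central
ranking, pairwise majority, can also fail. We replace it by a weighted majority.
\end{abstract}

\section{Introduction}\label{sec:intro}

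The model of \citet{Mal57} describes a random ranking of $m$ items as a noisy copy of
a \emph{central ranking} $\pi_0$. Every pair of items in the wrong order multiplies the
probability by a \emph{spread parameter} $\phi\in[0,1]$. \citet{FV86} let this factor
depend on the position in $\pi_0$ of the later item of the pair. \citet{BFSZ19}, cited
below as BFSZ, introduced the \emph{Mallows Block model}, where the positions are split
into $d$ known blocks and each block has one spread parameter. The cases $d=1$ and
$d=m$ are the two classical models.

The main theorem of BFSZ (their Section~5.2) gives nearly matching upper and lower
bounds on the number of samples needed to learn such a distribution. A companion
theorem (their Section~5.1) treats the estimation of its parameters. The proofs use
closed formulas and monotonicity estimates for the mean and variance of truncated
geometric distributions, a case analysis on the size of the parameters, an exact
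formula for total variation in exponential families, the Gilbert--Varshamov bound,
Fano's inequality and an inequality of Tukey.

We prove both theorems with none of these tools. Beyond elementary probability, we use
only three standard properties of the KL-divergence: additivity, data processing and
Pinsker's inequality. With an unknown central ranking, both theorems are false as
printed. We say below what we change, and we prove that a change is unavoidable.

\subsection{Results and Techniques}\label{sec:results}

In the informal statements, $\delta$ is the failure probability, and the spread
parameters are at most $1-\gamma$ for a constant $\gamma>0$. If $\pi_0$ is known, this
restriction and the logarithmic term in $m$ both disappear.

\paragr{Learning in KL-divergence.}
We recover $\pi_0$ from the bottom up. The last item loses to every other item in a
majority vote, provided that a sample counts more when it ranks the two items next to
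each other. We delete that item and repeat. Given $\pi_0$, the blocks are independent
one-parameter exponential families. In each of them the KL-error of the maximum
likelihood estimate has an exponential tail, and we add up these errors.

\begin{inftheorem}[see Theorem~\ref{thm:main}]
From $O\big(\frac{d+\log(1/\delta)}{\eps^2}+\log\frac m\delta\big)$ samples of a
Mallows $d$-Block distribution $\cP$ one can compute, in polynomial time, a
distribution $\hat\cP$ with $\KL(\hat\cP\|\cP)\le\eps^2$ and
$\TV(\hat\cP,\cP)\le\eps$.
\end{inftheorem}

\noindent BFSZ have $d\log(d/\delta)$ in place of $d+\log(1/\delta)$. The order of the
arguments of $\KL$ is that of their formal statement.

\paragr{Parameter Estimation.}
This needs no separate statistical analysis. One test function and Pinsker's
inequality show that the KL-divergence controls the distance between the parameters.
Let $m^\star$ be the size of the smallest block.

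\begin{inftheorem}[see Theorem~\ref{thm:param} and Corollary~\ref{cor:one}]
From $O\big(\frac{d+\log(1/\delta)}{m^\star\eps^2}+\log\frac m\delta\big)$ samples one
can find $\pi_0$, and find the spread parameters within $\ell_2$ error $\eps$. If
$\pi_0$ is known, one sample gives error
$O\big(\sqrt{(d+\log(1/\delta))/m^\star}\big)$.
\end{inftheorem}

\paragr{Lower Bounds.}
We take the spread parameters so small that a typical sample has at most one
inversion. Learning the model is then essentially learning the distribution of the
block in which that inversion occurs, which is a distribution on $d$ points. The term
$\log m$ comes from a pointwise comparison of probabilities.

\begin{inftheorem}[see Theorem~\ref{thm:main}]
For every partition into $d$ blocks and every $\eps$ below an absolute constant,
learning within total variation distance $\eps$ requires $\Omega(d/\eps^2+\log m)$
samples.
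\end{inftheorem}

\paragr{Corrections to the Original Statements.}
The main theorem of BFSZ allows all spread parameters in $[0,1]$ with $\pi_0$ unknown,
although its proof recovers $\pi_0$ by a result that assumes they are below
$1-\gamma$. Without such a gap, $\Omega(m)$ samples are needed already for $d=1$ and
constant $\eps$ (Proposition~\ref{prop:gap}.1). We therefore add this hypothesis, and
only when $\pi_0$ is unknown. The companion theorem charges
$\gamma^{-1}\log(m/\delta)$ samples for finding $\pi_0$, but $\Omega(\gamma^{-2})$ are
needed (Proposition~\ref{prop:gap}.2). We obtain $\gamma^{-3}\log(m/\delta)$, which has
the stated order for each fixed $\gamma$.

\paragr{Open Problems.}
We do not determine the optimal power of $1/\gamma$ for recovering $\pi_0$; our results
place it between $2$ and $3$. Nor do we determine the sample complexity when $\pi_0$ is
unknown and there is no gap.

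\subsection{Related work}\label{sec:related}

The closest work is BFSZ, and we know of no later proof of their theorems. We keep
their two-stage plan, their estimator of the spread parameters, and their family of
adjacent transpositions for the $\log m$ bound. The description of the model by
independent insertions is due to \citet{FV86} and \citet{DPR04}. Consistent estimation
from one sample was studied by \citet{Muk16}.

\citet{CPS16} showed that $O(\log(m/\delta))$ samples determine the central ranking
when $d=1$, and that pairwise majority finds it. BFSZ use the same rule for all $d$,
but it is then inconsistent; see Section~\ref{sec:param}. Exchanging a pair of items
within a sample was used by \citet{FKT20} to find the central ranking of a truncated
single parameter model. We have not seen our weighted vote elsewhere. \citet{LM21}
estimate the total variation distance between any two single parameter models with the
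same spread. Proposition~\ref{prop:gap} rests on an elementary special case of that
phenomenon.

The two general tools are known, and we include their proofs.
Theorem~\ref{thm:tail} is Theorem~2.1 of \citet{PS06}, adapted to a closed parameter
interval, and is a form of the Chernoff bound that BFSZ also use. Adding such errors
through their moment generating functions follows the treatment of the multinomial by
\citet{Agr20}. Lemma~\ref{lem:assouad} is a version of the lemma of \citet{Ass83}; see
also \citet{Yu97}. We apply it as in the usual lower bound for learning a distribution
on $d$ points.

\section{Preliminaries and Notation}\label{sec:prelim}

Throughout, $m\ge2$, $\delta\in(0,1)$ and $0^0=1$. An \emph{estimator} is a function of
$n$ i.i.d.\ samples.

\paragr{Metrics between distributions.}
On a countable set, $\TV(p,q)=\frac12\sum_x|p(x)-q(x)|$ and
$\KL(p\|q)=\sum_xp(x)\ln\frac{p(x)}{q(x)}$. The KL-divergence is additive over product
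distributions, does not increase when the same function is applied to both
distributions, and satisfies Pinsker's inequality $\KL\ge2\,\TV^2$.

\paragr{Truncated Geometric Distribution.}
For $\phi\in[0,1]$, we write $V\sim\TG(\phi,k)$ if $V$ takes values in $\{0,\dots,k\}$
and
\begin{equation}\label{eq:ratio}
  \Prob(V=v+1)=\phi\,\Prob(V=v)\qquad(0\le v<k).
\end{equation}

\subsection{Ranking Distributions}\label{sec:model}

List the items in the order of the central ranking, $\pi_0=(a_1,\dots,a_m)$. For a
ranking $\pi$, let $V_j(\pi)$ be the number of $i<j$ such that $\pi$ puts $a_j$ ahead
of $a_i$. Fix a partition $\B=\{B_1,\dots,B_d\}$ of $[m]$, known to the learner. For
$\vphi\in[0,1]^d$, the \emph{Mallows Block distribution} is
\[
  \cP_{\vphi,\pi_0}(\pi)\ \propto\ \prod_{i=1}^d\prod_{j\in B_i}\phi_i^{V_j(\pi)} .
\]
The sum $\sum_jV_j(\pi)$ is the Kendall tau distance from $\pi$ to $\pi_0$, so equal
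spread parameters give the single parameter Mallows model.

We can build $\pi$ by inserting $a_1,a_2,\dots$ in turn, placing $a_j$ ahead of exactly
$V_j$ of the items already present. Hence $\pi\mapsto(V_1,\dots,V_m)$ is a bijection
onto $\prod_j\{0,\dots,j-1\}$, and $V_1,\dots,V_j$ determine the relative order of
$a_1,\dots,a_j$. Since the probability of $\pi$ is a product,
\begin{equation}\label{eq:indep}
  V_1,\dots,V_m\text{ are independent, and }V_j\sim\TG(\phi_i,j-1)\text{ for }j\in B_i .
\end{equation}
BFSZ rely on \eqref{eq:indep} throughout, and it requires numbering the items along
$\pi_0$, as we have done.\footnote{One may instead let the blocks be sets of items.
Nothing below changes: our estimator of $\pi_0$ does not use $\B$, and for a given
$\pi_0$ the two conventions differ by a relabeling.}

Let $m^\star=\min_i|B_i|$ and $m_i=|B_i\setminus\{1\}|$. As $V_1=0$, the parameter of a
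block $B_i=\{1\}$ has no effect, and we set both it and its estimate to $0$. Every
other block has $m_i\ge m^\star/2$.

\subsection{Assouad's Lemma}

Let $H$ denote Hamming distance. The short proof of the next lemma is in
Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:assouad}
Let $P_\sigma$, $\sigma\in\{0,1\}^k$, be distributions such that
\begin{enumerate}
\item[(a)] $n\,\KL(P_{\sigma'}\|P_\sigma)\le 2/25$ whenever $\sigma'$ is obtained from
$\sigma$ by changing one $0$ to $1$;
\item[(b)] $\TV(P_\sigma,P_{\sigma'})\ge2r$ whenever $H(\sigma,\sigma')\ge k/10$.
\end{enumerate}
Then for every estimator $\hat P$ there is a $\sigma$ such that, on $n$ samples from
$P_\sigma$, we have $\TV(\hat P,P_\sigma)\ge r$ with probability at least $1/3$.
\end{lemma}

\section{Concentration Inequality for Exponential Families}\label{sec:conc}

Let $T$ be a nonconstant integer-valued function on a finite set, with minimum $0$. For
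$\psi\in[0,1]$ let $Q_\psi(x)\propto\psi^{T(x)}$ and $\mu(\psi)=\E_{Q_\psi}[T]$. The
function $\mu$ is continuous, $\mu(0)=0$, and $\mu$ is strictly increasing because
$\psi\mu'(\psi)=\mathrm{Var}_{Q_\psi}[T]$. Given $x$, the maximum likelihood estimate
$\hat\phi\in[0,1]$ is the solution of
\begin{equation}\label{eq:mle}
  \mu(\hat\phi)=\min\{T(x),\mu(1)\}.
\end{equation}

\begin{theorem}\label{thm:tail}
Let $\phi\in[0,1]$ and $x\sim Q_\phi$. Then
$\Prob\big(\KL(Q_{\hat\phi}\|Q_\phi)>t\big)\le2e^{-t}$ for all $t>0$.
\end{theorem}

\begin{proof}
If $\phi=0$ then $\hat\phi=0$. Otherwise $D(\psi)=\KL(Q_\psi\|Q_\phi)$ is continuous on
$[0,1]$ and $D(\phi)=0$. For $\psi>0$ the log-likelihood ratio is affine in $T$ and has
mean $D(\psi)$ under $Q_\psi$, so
\begin{equation}\label{eq:llr}
  \ln\frac{Q_\psi(x)}{Q_\phi(x)}=D(\psi)+\big(T(x)-\mu(\psi)\big)\ln\frac\psi\phi .
\end{equation}
If $\psi$ lies strictly between $\phi$ and $\hat\phi$, the last term is nonnegative,
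since its two factors have the same sign by \eqref{eq:mle}.

Let $\psi_-$ and $\psi_+$ be the solutions of $D(\psi)=t$ nearest to $\phi$ on its left
and on its right, when they exist. They do not depend on $x$. If $D(\hat\phi)>t$, one
of them lies strictly between $\phi$ and $\hat\phi$, and for that one
$Q_{\psi_\pm}(x)/Q_\phi(x)\ge e^t$. Each of these two ratios has mean $1$, so Markov's
inequality finishes the proof.
\end{proof}

\begin{corollary}\label{cor:sum}
If $D_1,\dots,D_d$ are independent and each is the KL-error in an instance of
Theorem~\ref{thm:tail}, then $\sum_iD_i\le2\ln(3^d/\delta)$ with probability at least
$1-\delta$.
\end{corollary}

\begin{proof}
We have $\E[e^{D_i/2}]=1+\int_0^\infty\frac12e^{t/2}\,\Prob(D_i>t)\,dt\le3$. Apply
Markov's inequality to $\prod_ie^{D_i/2}$.
\end{proof}

\section{Warm-up: Lower Bounds for Single Parameter Mallows Model}\label{sec:single}

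In this section all spread parameters equal some $\phi\in(0,1)$, so the distributions
belong to the Block model for every $\B$. Fix a ranking $(a_1,\dots,a_m)$ and let
$k=\lfloor m/2\rfloor$. For $\sigma\in\{0,1\}^k$, exchange $a_{2\ell-1}$ and $a_{2\ell}$
for every $\ell$ with $\sigma_\ell=1$, and let $P_\sigma$ be the Mallows distribution
centered at the result.

Encode a ranking by $(X,Y)$, where $X_\ell\in\{0,1\}$ indicates that $a_{2\ell}$ is
ahead of $a_{2\ell-1}$, and $Y$ records the set of two positions that each pair
occupies. The Kendall tau distance to the center is $H(X,\sigma)$ plus a function of
$Y$ alone. So under $P_\sigma$ the variables $X_1,\dots,X_k,Y$ are independent, the law
of $Y$ does not depend on $\sigma$, and
\begin{equation}\label{eq:coins}
  P_\sigma(X_\ell=\sigma_\ell)=1/(1+\phi).
\end{equation}

\begin{lemma}\label{lem:logm}
Let $\phi=1/2$ and $n\le\log_2m-2$. For every estimator $\hat P$ there is a central
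ranking for which $\hat P$ has total variation error at least $1/6$ with probability at
least $1/2$.
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_k$ be the unit vectors. By \eqref{eq:coins}, the distributions
$P_{e_\ell}$ are at pairwise distance at least $1/3$, and $P_{e_\ell}\le2P_0$
pointwise. The events $A_\ell=\{\TV(\hat P,P_{e_\ell})<1/6\}$ are thus disjoint, and
$\sum_\ell P^n_{e_\ell}(A_\ell)\le2^n\sum_\ell P_0^n(A_\ell)\le2^n\le k/2$. Some term
is at most $1/2$.
\end{proof}

The same family shows that the corrections in Section~\ref{sec:results} are needed. The
next proposition, proved in Appendix~\ref{app:single}, is not used for our other
results.

\begin{proposition}\label{prop:gap}
The following hold even if $\phi$ is known to the learner.
\begin{enumerate}
\item Let $m\ge320$ and $n\le\lfloor m/2\rfloor/2000$. There is a $\phi<1$ such that
every estimator of the distribution has, for some central ranking, total variation
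error at least $1/3$ with probability at least $1/3$.
\item Let $0<\gamma\le1/2$, $\phi=1-\gamma$ and $n\le1/(50\gamma^2)$. Every estimator
of the central ranking is wrong, for some central ranking, with probability at least
$2/5$.
\end{enumerate}
\end{proposition}

\section{Learning Mallows Block Model}\label{sec:block}

Suppose first that $\pi_0$ is known and that the true parameters are $\vphi^\star$. For
each block with $m_i\ge1$, collect the values $V_j$, $j\in B_i$, of all $n$ samples in
an array $x_i$, and let $T(x_i)$ be the sum of its entries. By \eqref{eq:indep}, the
arrays are independent and $x_i$ has law proportional to $(\phi_i^\star)^{T(x_i)}$.
Define $\hat\phi_i$ from $x_i$ by \eqref{eq:mle}. Bisection finds it in polynomial
time; Appendix~\ref{app:prelim} checks that rounding only changes the constant $3$
below to $4$.

\begin{lemma}\label{lem:known}
For all $\vphi^\star\in[0,1]^d$ and $n\ge1$, with probability at least $1-\delta$,
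\[
  \frac{m^\star}{16}\,\|\hat\vphi-\vphi^\star\|_2^2
  \ \le\ \KL\big(\cP_{\hat\vphi,\pi_0}\,\|\,\cP_{\vphi^\star,\pi_0}\big)
  \ \le\ \frac{2\ln(3^d/\delta)}{n}.
\]
\end{lemma}

\begin{proof}
By additivity, $n$ times the middle term is the sum of the KL-errors of the arrays. So
the second inequality is Corollary~\ref{cor:sum}.

The first inequality always holds. Let $V\sim\TG(\psi,k)$ with $k\ge1$. By
\eqref{eq:ratio}, $\Prob(V\ne0)=\psi\,\Prob(V\ne k)$ and $\Prob(V\ne k)\ge1/2$. Hence
the function
\[
  \mathbf 1\{V\ne0\}-\phi\,\mathbf 1\{V\ne k\}\ \in\ [-1,1]
\]
has mean $(\psi-\phi)\Prob(V\ne k)$ under $\TG(\psi,k)$, and mean $0$ under
$\TG(\phi,k)$. These two distributions are therefore at total variation distance at
least $|\psi-\phi|/4$, and their KL-divergence is at least $(\psi-\phi)^2/8$ by
Pinsker's inequality. Sum over $V_2,\dots,V_m$ and use $m_i\ge m^\star/2$.
\end{proof}

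\subsection{Parameter Estimation in Mallows Block Model}\label{sec:param}

Pairwise majority does not find $\pi_0$. If $m=3$ and the spread parameters of $a_2$
and $a_3$ are $0$ and $3/4$, then $a_3$ is ahead of $a_2$ with probability $21/37$. But
$a_3$ is less likely to be \emph{directly} ahead of $a_2$ than directly behind it, by
\eqref{eq:ratio}. This suggests the following rule.

Let $S$ be a set of items, and delete all other items from the samples. For distinct
$a,b\in S$, each sample casts a vote $W$, positive if $a$ is ahead of $b$ and negative
otherwise, with
\[
  |W|=\begin{cases}\gamma/4&\text{if $a$ and $b$ are now neighbors,}\\
                   \gamma^3/16&\text{otherwise.}\end{cases}
\]
Say that $a$ \emph{beats $b$ in $S$} if the votes have a positive sum. Start with $S$
the set of all items. Find the item of $S$ that is beaten in $S$ by all the others
(there is at most one; if there is none, take any item). Put it in the last free
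position of $\hat\pi$, remove it from $S$, and repeat. This takes $O(nm^3)$ operations.

\begin{theorem}\label{thm:center}
Let $\gamma\in(0,1)$, $\vphi^\star\in[0,1-\gamma]^d$ and
$n\ge36\gamma^{-3}\ln(m/\delta)$. Then $\hat\pi=\pi_0$ with probability at least
$1-\delta$.
\end{theorem}

\begin{proof}
By induction, $\hat\pi=\pi_0$ provided that $a_i$ beats $a_j$ in $\{a_1,\dots,a_j\}$
for all $i<j$. Fix such a pair, let $\phi\le1-\gamma$ be the spread parameter of $a_j$,
and consider the vote $W$ of one sample.

Condition on the order of $a_1,\dots,a_{j-1}$, and let $v\le j-2$ be the number of
these items behind $a_i$. By \eqref{eq:indep}, $V_j$ still has law $\TG(\phi,j-1)$. The
item $a_j$ is inserted directly behind $a_i$ if $V_j=v$, directly ahead of it if
$V_j=v+1$, and further behind if $V_j<v$. Put $p=\Prob(V_j=v)$ and $t=\gamma^3/16$. By
\eqref{eq:ratio}, $\Prob(V_j=v+1)=\phi p$ and $\Prob(V_j\ge v)\le p/\gamma$. Therefore
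\begin{align*}
  \E[W]&\ \ge\ \frac\gamma4\,(p-\phi p)+t\Big(1-\frac{2p}\gamma\Big)
        \ \ge\ \frac{\gamma^2p}8+t,\\
  \E[W^2]&\ \le\ 2p\Big(\frac\gamma4\Big)^2+t^2\ =\ \frac{\gamma^2p}8+t^2 .
\end{align*}
Since $e^{-w}\le1-w+w^2$ for $|w|\le1$, the terms in $p$ cancel and
$\E[e^{-W}]\le1-t+t^2\le e^{-\gamma^3/18}$. This bound holds for every $v$, hence
without the conditioning. By Markov's inequality, the $n$ votes have a nonpositive sum
with probability at most $e^{-n\gamma^3/18}\le\delta/m^2$. Take a union bound over the
pairs.
\end{proof}

When $\pi_0$ is unknown, we compute $\hat\vphi$ with $\hat\pi$ in its place. When it is
known, we set $\hat\pi=\pi_0$. In the next two theorems, $C$ is an absolute constant,
$\eps>0$, $\gamma\in(0,1)$, and $\B$ and $\pi_0$ are arbitrary.

\begin{theorem}\label{thm:param}
Let $\vphi^\star\in[0,1-\gamma]^d$ and
\[
  n\ \ge\ C\Big(\frac{d+\ln(1/\delta)}{m^\star\eps^2}+\frac{\ln(m/\delta)}{\gamma^3}\Big).
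\]
Then, with probability at least $1-\delta$, the polynomial time estimators above satisfy
$\hat\pi=\pi_0$ and $\|\hat\vphi-\vphi^\star\|_2\le\eps$. If $\pi_0$ is known, this
holds for all $\vphi^\star\in[0,1]^d$ and without the second term.
\end{theorem}

\begin{proof}
On the event $\hat\pi=\pi_0$, the estimate $\hat\vphi$ is the one in
Lemma~\ref{lem:known}. Apply that lemma and, if $\pi_0$ is unknown,
Theorem~\ref{thm:center}, each with failure probability $\delta/2$.
\end{proof}

Taking $n=1$ in Lemma~\ref{lem:known} gives the result for a single sample.

\begin{corollary}\label{cor:one}
If $\pi_0$ is known and $\vphi^\star\in[0,1]^d$, then one sample gives
$\|\hat\vphi-\vphi^\star\|_2=O\big(\sqrt{(d+\ln(1/\delta))/m^\star}\big)$ with
probability at least $1-\delta$.
\end{corollary}

\subsection{Learning in KL-divergence and Total Variation Distance}\label{sec:main}

We can now prove the main theorem. Write $\cP^\star=\cP_{\vphi^\star,\pi_0}$.

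\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item Let $\vphi^\star\in[0,1-\gamma]^d$ and
\[
  n\ \ge\ C\Big(\frac{d+\ln(1/\delta)}{\eps^2}+\frac{\ln(m/\delta)}{\gamma^3}\Big).
\]
Then, with probability at least $1-\delta$, the polynomial time estimators above satisfy
\[
  \KL\big(\cP_{\hat\vphi,\hat\pi}\,\|\,\cP^\star\big)\le\eps^2
  \qquad\text{and}\qquad
  \TV\big(\cP_{\hat\vphi,\hat\pi},\cP^\star\big)\le\eps .
\]
If $\pi_0$ is known, this holds for all $\vphi^\star\in[0,1]^d$ and without the second
term.
\item Let $\eps\le1/640$ and $n\le d/(3200\,\eps)^2$. For every estimator $\hat\cP$,
even one that knows $\pi_0$, there is a $\vphi^\star\in[0,1/2]^d$ such that
$\Prob\big(\TV(\hat\cP,\cP^\star)\ge2\eps\big)\ge1/3$.
\item Let $n\le\log_2m-2$ and let all spread parameters be $1/2$. For every estimator
$\hat\cP$ there is a central ranking such that
$\Prob\big(\TV(\hat\cP,\cP^\star)\ge1/6\big)\ge1/2$.
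\end{enumerate}
\end{theorem}

\begin{proof}
Part~1 follows from Lemma~\ref{lem:known} and Theorem~\ref{thm:center} exactly as
Theorem~\ref{thm:param} did, together with Pinsker's inequality. Part~3 is
Lemma~\ref{lem:logm}.

For part~2, number the blocks with $m_i\ge1$ from $1$ to $k$, so that $k\ge d/2$. Let
$\eta=640\,\eps\le1$. For $\sigma\in\{0,1\}^k$, let $P_\sigma$ have central ranking
$\pi_0$ and spread parameters
\[
  \phi_i=\frac{w_i}{m_i},\qquad\text{where}\qquad w_i=\frac{1+\eta\sigma_i}{4k}.
\]
Note that $\sum_iw_i\le1/2$. We check the two conditions of Lemma~\ref{lem:assouad}.

\smallskip\noindent(a) The distribution $\TG(\phi,j-1)$ is the geometric distribution
$v\mapsto(1-\phi)\phi^v$ reduced modulo $j$. For $\phi,\psi\in(0,1/2]$, data processing
and $\ln u\le u-1$ give
\begin{align*}
  \KL\big(\TG(\psi,j-1)\,\|\,\TG(\phi,j-1)\big)
  &\le\ln\frac{1-\psi}{1-\phi}+\frac\psi{1-\psi}\ln\frac\psi\phi\\
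  &\le\frac{(\psi-\phi)^2}{\phi(1-\phi)(1-\psi)}\le\frac{4(\psi-\phi)^2}\phi .
\end{align*}
Changing $\sigma_i$ from $0$ to $1$ changes the parameter of $m_i$ of the $V_j$ from
$\phi=1/(4km_i)$ to $\psi=(1+\eta)\phi$. So
$\KL(P_{\sigma'}\|P_\sigma)\le4m_i\eta^2\phi=\eta^2/k$, and $n\eta^2/k\le2/25$.

\smallskip\noindent(b) Let $z=P_\sigma(\pi_0)$. Then
$z\ge\prod_i(1-\phi_i)^{m_i}\ge1-\sum_iw_i\ge1/2$. Consider the event that one $V_j$
with $j\in B_i$ equals $1$ and all other coordinates of $(V_1,\dots,V_m)$ are $0$. It
consists of $m_i$ rankings and has probability $zw_i$. These $k$ events and $\{\pi_0\}$
are disjoint. Writing $z',w_i'$ for the same quantities under $P_{\sigma'}$, and using
$\sum_iw_i'\le1$, we get
\[
  2\,\TV(P_\sigma,P_{\sigma'})\ \ge\ |z-z'|+\sum_i|zw_i-z'w_i'|
  \ \ge\ z\sum_i|w_i-w_i'|\ \ge\ \frac{\eta\,H(\sigma,\sigma')}{8k}.
\]
If $H(\sigma,\sigma')\ge k/10$, the distance is thus at least $\eta/160=4\eps$.
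Lemma~\ref{lem:assouad} with $r=2\eps$ completes the proof.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:assouad} and Running Time}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:assouad}]
Draw $\sigma$ uniformly, and let $P_{\hat\sigma}$ be a member of the family closest to
$\hat P$ in total variation. By (a) and Pinsker's inequality,
$\TV(P_\sigma^n,P_{\sigma'}^n)\le1/5$ when $H(\sigma,\sigma')=1$. So each coordinate of
$\hat\sigma$ is wrong with probability at least $\frac12(1-\frac15)=\frac25$. The
variable $H(\hat\sigma,\sigma)/k$ lies in $[0,1]$ and has mean at least $2/5$, so it is
at least $1/10$ with probability at least $(\frac25-\frac1{10})/\frac9{10}=\frac13$. On
that event (b) gives
$2r\le\TV(P_{\hat\sigma},P_\sigma)\le2\,\TV(\hat P,P_\sigma)$.
\end{proof}

\paragr{Solving \eqref{eq:mle} in polynomial time.}
For a block $B_i$, the function $\mu(\psi)=n\sum_{j\in B_i}\E_\psi[V_j]$ can be
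evaluated exactly at rational points in polynomial time. Since
$\E_\psi[V_j^2]\le m^2\,\Prob_\psi(V_j\ne0)\le m^2\psi$, we have $\mu'\le K:=nm^3$. If
$T=0$ or $T\ge\mu(1)$, the solution is $0$ or $1$. Otherwise $\hat\phi\ge1/K$, and
$O(\log K)$ bisection steps give $\tilde\phi\in[\hat\phi-1/(2K^2),\hat\phi]$. Thus
$\tilde\phi\ge1/(2K)$ and $0\le T-\mu(\tilde\phi)\le1/(2K)$.

Now run the proof of Theorem~\ref{thm:tail} with $\tilde\phi$. The last term of
\eqref{eq:llr} is still nonnegative for $\phi<\psi<\tilde\phi$, and it is at least
$-\ln(2K)/(2K)\ge-\ln2$ for $\tilde\phi<\psi<\phi$. The tail bound becomes $3e^{-t}$,
and $3^d$ becomes $4^d$ in Corollary~\ref{cor:sum} and Lemma~\ref{lem:known}.

\section{Omitted Proof of Section~\ref{sec:single}}\label{app:single}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $\beta=(1-\phi)/(1+\phi)$, so that the probability in \eqref{eq:coins} is
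$(1+\beta)/2$. If $\beta\le1/2$ and $H(\sigma,\sigma')=1$, then
\[
  \KL(P_{\sigma'}\|P_\sigma)=\beta\ln\frac{1+\beta}{1-\beta}\le4\beta^2 .
\]

For part~1, choose $\phi$ so that $\beta^2=40/k\le1/4$. Then $4n\beta^2\le2/25$, which
is condition (a) of Lemma~\ref{lem:assouad}. Suppose that $\sigma$ and $\sigma'$ differ
in $h\ge k/10$ coordinates, and consider the event that $X$ agrees with $\sigma$ in
more than half of them. By Hoeffding's inequality it has probability at least
$1-e^{-h\beta^2/2}\ge1-e^{-2}$ under $P_\sigma$, and at most $e^{-2}$ under
$P_{\sigma'}$. As $1-2e^{-2}>2/3$, condition (b) holds with $r=1/3$.

For part~2, we have $\beta\le\gamma$, so again $4n\beta^2\le2/25$. By Pinsker's
inequality, two neighboring centers give $\TV(P^n_\sigma,P^n_{\sigma'})\le1/5$. The
error probabilities of any estimator at these two centers add up to at least $4/5$.
\end{proof}

\end{document}
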